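\documentclass{autart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\bar V}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tM}{\tilde M}

\begin{document}
\begin{frontmatter}
\title{Polylogarithmic Tracking of Submodular Minimizers in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online binary optimization in which every change of a decision variable is charged. Arbitrary submodular functions on $n$ elements are revealed one at a time by an oblivious adversary, through value oracles. We give a randomized polynomial-time algorithm that outputs an exact minimizer of each function. Its expected number of switches is $O(\log^7 n)$ times the smallest number possible in hindsight. Convex function chasing gives a ratio linear in $n$, and $\Omega(\log n)$ is necessary. For Lipschitz losses that are observed only after the decision, we obtain a horizon-free bound on dynamic regret plus switching cost. For losses given as cuts in polymatroidal networks, the guarantee extends to arbitrary comparator sequences, with a factor $1+\varepsilon$ on their loss. This class contains graph cuts, all nonnegative monotone submodular functions, precedence constraints, and their sums. We do not prove this extension for arbitrary value-oracle losses.
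\end{abstract}
\end{frontmatter}

\section{Introduction}
Online dynamic optimization asks for decisions that keep up with an objective that changes at every round. When the decisions are binary, such as loads that are on or off, each change has a price. A good algorithm should therefore move only about as much as the problem requires.

Lesage-Landry and Pallage~\cite{LP} study this setting for submodular losses. Their greedy algorithm plays a minimizer of the previous loss, or of an approximation of it. Its dynamic regret is bounded by the variation of the minimizers that it follows. Discrete losses have ties, however, and this variation can be far from necessary: one set may be optimal at every round while the minimizer returned by the solver keeps changing. The natural benchmark is the least variation of \emph{any} sequence of round optima, chosen in hindsight. We show that it can be matched within a polylogarithmic factor, in polynomial time.

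\paragraph*{Related work}
Static regret for submodular losses is studied in~\cite{HK,JB}. Dynamic regret is studied in~\cite{LP} and, with bandit feedback, in~\cite{FBS}. The bounds in these works either grow with the horizon or depend on the particular minimizers that the algorithm follows.

Through the Lov\'asz extension, our problem is a case of convex function chasing~\cite{FL} in $\ell_1^n$. This gives the competitive ratio $n+1$~\cite{Sel}; see also~\cite{AGGT}. It is the best published ratio for our problem that we know of. Convexity alone cannot do better, because Christianson~\cite{Chr} proves an $\Omega(n)$ lower bound for convex body chasing in every norm. Algorithms for general metrical task systems~\cite{BCLL} have a ratio polylogarithmic in the number of states, which is $2^n$ here.

Logarithmic ratios are known for packing and covering constraints that may be slightly violated~\cite{BBLS}, and for approximate submodular \emph{maximization}~\cite{BNW}. Sets of submodular minimizers are described by precedence constraints, and small violations of these accumulate along chains. We have to satisfy them exactly.

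Several of our ingredients come from elsewhere. Relaxing polymatroidal cuts~\cite{LM} by Lov\'asz extensions of arc lengths is due to~\cite{CKRV}. Our bound on the loss follows the work function argument of~\cite{Sel}. Our kernels come from entropic optimal transport~\cite{Cut}, and their use across scales resembles routing schemes for transshipment~\cite{She17,RGHZL}. The dyadic decomposition of time is the Rademacher--Menshov device. The final rounding uses the clustered lasso~\cite{She10}, whose contraction property is of Crandall--Tartar type~\cite{CT}.

Our contributions are as follows. The adversary is oblivious throughout, and running times are polynomial in the input seen so far.
\begin{itemize}
\item For arbitrary submodular functions, observed before the decision, we track exact minimizers with competitive ratio $O(\log^7 n)$ and no additive term (Corollary~\ref{cor:min}). Randomized algorithms need $\Omega(\log n)$ and deterministic ones need $n$ (Proposition~\ref{prop:lower}).
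\item For Lipschitz submodular losses, observed after the decision, we bound dynamic regret plus switching cost in terms of the least variation of the round optima (Corollary~\ref{cor:regret}).
\item For network losses (Definition~\ref{def:net}), we compete with every comparator sequence, paying a factor $1+\varepsilon$ on its loss and a polylogarithmic factor on its movement (Theorem~\ref{thm:main}). Time-varying covering constraints with rows of size at most $\alpha$ cost a further factor $\alpha$ on the loss (Corollary~\ref{cor:cover}).
\end{itemize}

The algorithm has two stages. Section~\ref{sec:relax} solves a regularized convex relaxation over metrics. Its solution has small loss and small quadratic variation at every scale, but its total variation is not controlled. Section~\ref{sec:lazy} follows that solution lazily. The tracking error is kept Lipschitz with respect to the current metric, and such errors barely affect the loss. Section~\ref{sec:appli} discusses applications and Section~\ref{sec:conclu} concludes.

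\section{Preliminaries}
\subsection{Online optimization}
Let $V=\{1,\dots,n\}$ with $n\ge2$, and fix an initial set $S_0\subseteq V$. At round $t$ the algorithm chooses $S_t\subseteq V$ and pays $f_t(S_t)+\lambda|S_t\ominus S_{t-1}|$, where $\ominus$ is the symmetric difference. The losses are fixed in advance. An algorithm \emph{with lookahead} sees $f_t$ before choosing $S_t$. An algorithm without lookahead sees it afterwards, as in~\cite{LP}.

For a sequence $U=(U_1,\dots,U_T)$, with $U_0=S_0$, put
\[
P_T(U)=\sum_{t=1}^T|U_t\ominus U_{t-1}|,\qquad
V_T^\star=\min\{P_T(U): U_t\in\argmin f_t\text{ for all }t\}.
\]
The dynamic regret is $\texttt{R}^{\rm d}(T)=\sum_{t=1}^T\big(f_t(S_t)-\min f_t\big)$. The following assumption of~\cite{LP} is used only for results without lookahead.

\begin{assum}\label{ass:lip}
$|f_t(S)-f_t(S')|\le L|S\ominus S'|$ for all $t$, $S$ and $S'$.
\end{assum}

We measure variation by cardinalities, and not by their square roots as in~\cite{LP}, because this is the measure that matches Assumption~\ref{ass:lip}.

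\subsection{Submodularity}
A function $f$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. Its Lov\'asz extension is
\[
\hat f(x)=\int_0^1 f(\{i:x_i>\theta\})\,d\theta,\qquad x\in[0,1]^n,
\]
and it is convex~\cite{Lov}. Suppose that $\theta\in(0,1)$ is drawn uniformly, once, and $S_t=\{i:x_t(i)>\theta\}$. Then $\E f(S_t)=\hat f(x_t)$ and $\E|S_t\ominus S_{t-1}|=\|x_t-x_{t-1}\|_1$.

We add two terminals to $V$. Put $\bV=V\cup\{\bot,\top\}$, $N=n+2$, and $\bar S=S\cup\{\top\}$ for $S\subseteq V$.

\begin{defn}[Network loss]\label{def:net}
Consider a digraph whose vertex set contains $\bV$. Some arcs are \emph{rigid} and the others are partitioned into \emph{bundles}. The arcs of a bundle $B$ have a common head or a common tail. The bundle carries a nondecreasing submodular function $g_B$ on $2^B$ with $g_B(\emptyset)=0$, given by a value oracle.

Let $\delta^+(A)$ be the set of arcs leaving a vertex set $A$. The capacity of $A$ is $+\infty$ if $\delta^+(A)$ contains a rigid arc, and $\sum_B g_B(B\cap\delta^+(A))$ otherwise. The loss $f(S)$ is the least capacity of a set $A$ with $A\cap\bV=\bar S$. We require that $f(S)<\infty$ for some $S$.
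\end{defn}

Bundles of size one give graph and hypergraph cuts. The bundle of all arcs into $\bot$ gives any nondecreasing submodular function, and the bundle of all arcs out of $\top$ gives any nonincreasing one. An arc $(\top,\bot)$ adds a constant. Rigid arcs express precedence constraints and force elements in or out. The class is closed under sums that are finite somewhere. It also contains every set of submodular minimizers, by the following standard fact.

\begin{lem}\label{lem:lattice}
Let $f:2^V\to\mathbb{Q}$ be submodular. From a value oracle for $f$ one can construct, in polynomial time, a network loss that is $0$ on $\argmin f$ and $+\infty$ elsewhere.
\end{lem}
\begin{pf}
For each pair $i,j\in\bV$, test whether some minimizer $S_{ij}$ has $i\in\bar S_{ij}$ and $j\notin\bar S_{ij}$. This is a submodular minimization~\cite{GLS}. If there is no such minimizer, add the rigid arc $(i,j)$. No rigid arc leaves $\bar S$ when $S$ is a minimizer. Conversely, if no rigid arc leaves $\bar S$, then $S=\bigcup_{i\in\bar S}\bigcap_{j\notin\bar S}S_{ij}$. Minimizers are closed under union and intersection, so $S$ is a minimizer. \qed
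\end{pf}

\section{Regularized relaxation}\label{sec:relax}
\subsection{Relaxation over metrics}
Let $\MM$ be the polytope of pseudometrics $\rho$ on $\bV$ such that $\rho(i,\bot)+\rho(i,\top)=1$ for all $i\in\bV$. All distances are then at most one. Put
\[
p_\rho(i)=\rho(i,\bot),\qquad d_\rho(i,j)=\tfrac12\big(\rho(i,j)+p_\rho(i)-p_\rho(j)\big)\ge0 .
\]
A set $S$ defines the cut metric $\rho^S\in\MM$ that separates $\bar S$ from its complement. Then $d_{\rho^S}(i,j)$ is $1$ if $i\in\bar S$ and $j\notin\bar S$, and is $0$ otherwise.

For a network loss $f$, let $R(\rho)$ be the minimum of $\sum_B\hat g_B(\ell|_B)$ over arc lengths $\ell$ with values in $[0,1]$ such that
\begin{equation}\label{eq:lengths}
\ell=0\text{ on rigid arcs},\qquad \dist_\ell(i,j)\ge d_\rho(i,j)\quad\text{for all }i,j\in\bV .
\end{equation}
Here $\dist_\ell$ is the directed shortest-path distance, and $R(\rho)=+\infty$ if no such $\ell$ exists. With one vector of potentials for each $i$, the constraints~\eqref{eq:lengths} form a linear system of polynomial size. Hence $R$ is convex.

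\begin{lem}\label{lem:relax}
We have $R(\rho^S)\le f(S)$. Let $x\in[0,1]^{\bV}$ satisfy $x_\bot=0$, $x_\top=1$ and $x_i-x_j\le\beta d_\rho(i,j)$ for all $i,j$. Then $\hat f(x)\le\beta R(\rho)$. If $R(\rho)<\infty$, then $f(\{i\in V:x_i>\theta\})<\infty$ for every $\theta\in(0,1)$.
\end{lem}
\begin{pf}
For the first claim, let $\ell$ be the indicator of $\delta^+(A)$, where $A$ attains $f(S)$.

For the others, let $\ell$ attain $R(\rho)$. Define, for every vertex $v$,
\[
\tilde x_v=\max\big\{0,\ \max_{i\in\bV}(x_i-\beta\dist_\ell(i,v))\big\}.
\]
By~\eqref{eq:lengths}, $\tilde x$ extends $x$. Moreover $\tilde x_u-\tilde x_v\le\beta\ell_{uv}$ on every arc $(u,v)$. Thus no rigid arc leaves $A_\theta=\{v:\tilde x_v>\theta\}$.

Consider a bundle $B$ with common head $v$. An arc $e\in B$ leaves $A_\theta$ only if $\theta\ge\tilde x_v$ and $\ell_e>(\theta-\tilde x_v)/\beta$. Since $g_B$ is nondecreasing, $\int_0^1g_B(B\cap\delta^+(A_\theta))\,d\theta\le\beta\hat g_B(\ell|_B)$. A common tail is symmetric. Summing over the bundles completes the proof. \qed
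\end{pf}

We measure movement in $\MM$ by the norm
\[
\|\rho-\rho'\|=\min\Big\{\sum_{i\in V}\mu_i:\ \mu\ge0,\ \mu_\bot=\mu_\top=0,\ |\rho(i,j)-\rho'(i,j)|\le\mu_i+\mu_j\Big\}.
\]
It satisfies $\|\rho^S-\rho^{S'}\|\le|S\ominus S'|$.

\subsection{The regularizer}
Fix $\varepsilon\in(0,1]$ and set
\begin{equation}\label{eq:param}
\kappa=\frac{\varepsilon}{12},\quad K=\Big\lceil\log_2\frac{4N}{\kappa}\Big\rceil,\quad r_k=2^{-k},\quad \eta=r_K,\quad s_k=10Kr_k .
\end{equation}
In particular $48N\le1/\eta$ and $K+2\le1/\eta$.

For $1\le k\le K-1$ and $a\in\bV$, introduce a variable $\phi_k(a)\in[0,Kr_k]$, and put $\phi_0=0$. A point $y=(\rho,\phi)$ defines the kernels
\[
\pi^k(i,a)=\exp\Big(-\frac{\rho(i,a)+\phi_k(i)+\phi_k(a)}{r_k}\Big),\qquad 1\le k\le K-1 .
\]
At the two extreme scales we put $\pi^0(i,a)=\mathbf 1[a=\bot]$ and $\pi^K(i,a)=\mathbf 1[a=i]$.

A \emph{probe of type} $(j,k)$, where $0\le k\le j\le K-1$, is a tuple $\xi=(j,k,i,a,b,c)$ with $i,a,b,c\in\bV$. We require $a=i$ if $j=K-1$, $c=\bot$ if $k=0$, and $c=b$ if $k=j$. Its \emph{weight} $w_\xi$ and its \emph{statistic} $M_\xi=M^{j,k}(a,b,c)$ are
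\begin{align*}
k<j:&\quad w_\xi=\pi^{j+1}(i,a)\pi^j(i,b)\pi^k(i,c), & M_\xi&=\rho(a,c)-\rho(b,c),\\
k=j:&\quad w_\xi=\pi^{j+1}(i,a)\pi^j(i,b), & M_\xi&=\rho(a,b)+\phi_j(b).
\end{align*}
Both $\log w_\xi$ and $M_\xi$ are affine in $y$, and $M_\xi$ does not depend on $i$. There are at most $K^2N^4\le\eta^{-6}$ probes. A probe is \emph{near} if $|M_\xi|\le s_j$, and \emph{far} otherwise. The regularizer is
\begin{equation}\label{eq:Phi}
\Phi(y)=\sum_{k=1}^{K-1}\Big(\frac{r_k}{2}\sum_{i,a}\pi^k(i,a)+\sum_a\phi_k(a)\Big)
+\frac1{64K}\sum_\xi r_jw_\xi\cosh\frac{M_\xi}{s_j}
+\frac1{2N}\sum_{\{i,j\}}\rho(i,j)^2 .
\end{equation}
Apart from its linear and quadratic terms, $\Phi$ is a sum of exponentials of affine functions. It is therefore convex. Put $\bar\Phi(\rho)=\min_\phi\Phi(\rho,\phi)$.

\begin{lem}\label{lem:balance}
\begin{enumerate}
\item[(a)] At every $y$, $\sum_{\xi\ \rm far}w_\xi e^{|M_\xi|/s_j}\le\eta^6$.
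\item[(b)] If $\phi$ minimizes $\Phi(\rho,\cdot)$, then for $1\le k\le K-1$ the row and column sums of $\pi^k$ lie in $[1/2,1]$.
\item[(c)] $|\bar\Phi(\rho)-\bar\Phi(\rho')|\le3K\|\rho-\rho'\|$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Probes with $j=0$ are near. For $j\ge1$, we have $|M_\xi|\le\rho(i,a)+\rho(i,b)+Kr_j$ and $w_\xi\le\exp(-(\rho(i,a)+\rho(i,b))/r_j)$. A far probe therefore satisfies
\[
w_\xi e^{|M_\xi|/s_j}\le e^{K-|M_\xi|/r_j+|M_\xi|/s_j}\le e^{1-9K}\le\eta^{12}.
\]

(b) The kernel $\pi^l$ is symmetric for $1\le l\le K-1$. Let $\sigma$ be its row sum at $v$. Then $\partial\Phi/\partial\phi_l(v)=1-\sigma-\tau$, where $-\tau$ is the contribution of the probes.

We claim that $\tau\ge0$. Raising $\phi_l(v)$ lowers the weights. It raises a statistic only if $j=k=l$ and $b=v$. That adds at most $(r_l/s_l)w_\xi\cosh(M_\xi/s_l)$ to the derivative of the probe's term, while its weight subtracts at least $w_\xi\cosh(M_\xi/s_l)$.

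If $\phi_l(v)<Kr_l$, the derivative is nonnegative by optimality, so $\sigma\le1$. If $\phi_l(v)=Kr_l$, then $\sigma\le Ne^{-K}\le1$. This proves the upper bound for all $l$ and $v$.

Next we bound $\tau$. At most $3K$ types have $\pi^l$ as a factor of their weight, and $r_j/r_l\le2$ for each of them. Within one type, by the upper bound just proved, the probes having $v$ as first argument of that factor weigh at most $1$ in total. The same holds for the second argument. Near probes have $\cosh(M_\xi/s_j)\le2$. Together with (a), this gives $\tau\le(24K+4)/(64K)\le1/2$.

If $\phi_l(v)>0$, the derivative is nonpositive, so $\sigma\ge1-\tau\ge1/2$. If $\phi_l(v)=0$, then $\sigma\ge\pi^l(v,v)=1$.

(c) Let $\phi$ be optimal for $\rho$. By convexity, $\bar\Phi(\rho')\ge\bar\Phi(\rho)+\langle\nabla_\rho\Phi,\rho'-\rho\rangle$. By the definition of the norm, it suffices to show $\sum_u|\partial\Phi/\partial\rho(v,u)|\le3K$ for each $v\in V$.

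The first part of~\eqref{eq:Phi} contributes at most $K$ by (b), and the last part at most $1$. The term $r_jw_\xi\cosh(M_\xi/s_j)$ depends only on distances among $i,a,b,c$. The absolute values of its partial derivatives in $\rho$ sum to at most $4w_\xi\cosh(M_\xi/s_j)$. By (b), the probes of one type that contain $v$ weigh at most $4$ in total. Hence the probes contribute at most $4(8K^2+1)/(64K)\le K$. \qed
\end{pf}

\subsection{The relaxed update}
Let $R_t$ be the relaxation of $f_t$, and let $\Lambda>0$ be a parameter fixed in Section~\ref{sec:lazy}. At round $t$ we solve the convex program
\begin{equation}\label{eq:program}
\Psi_t=\min_{\rho^1,\dots,\rho^t\in\MM,\ \phi}\ \sum_{u=1}^t\Big(\frac{R_u(\rho^u)}{\Lambda}+\|\rho^u-\rho^{u-1}\|\Big)+\frac{\Phi(\rho^t,\phi)}{3K},
\end{equation}
where $\rho^0=\rho^{S_0}$. Let $y_t=(\rho_t,\phi_t)$ be the optimal pair $(\rho^t,\phi)$. For $t=0$ this means $\rho_0=\rho^{S_0}$, with $\phi_0$ optimal for $\rho_0$. (A subscript $t$ on $\phi$ refers to the round only in this notation.) Lemma~\ref{lem:balance}(b) applies at every $y_t$. Write $\Delta=\Psi_T-\Psi_0$.

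\begin{lem}\label{lem:potential}
\begin{enumerate}
\item[(a)] $R_t(\rho_t)\le\Lambda(\Psi_t-\Psi_{t-1})$. In particular, $\Psi_t$ is nondecreasing.
\item[(b)] $\Lambda\Delta\le\sum_{t=1}^Tf_t(U_t)+2\Lambda P_T(U)$ for every sequence $U$.
\item[(c)] For $u<t$, $\ \Phi(y_t)-\Phi(y_u)-\langle\nabla\Phi(y_u),y_t-y_u\rangle\le3K(\Psi_t-\Psi_u)$.
\end{enumerate}
\end{lem}
\begin{pf}
By Lemma~\ref{lem:balance}(c), the function $\bar\Phi/(3K)$ is $1$-Lipschitz.

For (a), delete the last point of an optimal path in~\eqref{eq:program}. The movement saved pays for the change of $\bar\Phi/(3K)$. For (b), substitute $\rho^u=\rho^{U_u}$, use Lemma~\ref{lem:relax}, and note that $\bar\Phi(\rho^{U_T})/(3K)\le\Psi_0+P_T(U)$.

For (c), define
\[
W(\rho)=\min_{\rho^1,\dots,\rho^u}\ \sum_{u'=1}^u\Big(\frac{R_{u'}(\rho^{u'})}{\Lambda}+\|\rho^{u'}-\rho^{u'-1}\|\Big)+\|\rho-\rho^u\|.
\]
The function $W$ is convex. By the Lipschitz property, $W(\rho)+\Phi(y)/(3K)$ has minimum $\Psi_u$, attained at $y_u$. The first-order optimality condition at $y_u$ gives
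\[
W(\rho_t)-W(\rho_u)+\frac{1}{3K}\langle\nabla\Phi(y_u),y_t-y_u\rangle\ge0 .
\]
The triangle inequality and $R_{u'}\ge0$ give $W(\rho_t)+\Phi(y_t)/(3K)\le\Psi_t$. Combining the two inequalities proves (c). \qed
\end{pf}

Part (c) controls the quadratic variation of every quantity that we will need.

\begin{lem}\label{lem:qv}
Let $u,v$ be two rounds, in either order. Put $\omega=|\Psi_u-\Psi_v|$ and $X_\xi=|M_\xi(y_u)-M_\xi(y_v)|/s_j$. Then
\begin{align}
\sum_{\xi\ {\rm near\ at}\ y_v}r_jw_\xi(y_v)\min\{1,X_\xi^2\}&=O(K^2\omega),\label{eq:B1}\\
\sum_{\xi\ {\rm near\ at}\ y_v}r_jw_\xi(y_v)\min\{X_\xi,X_\xi^2\}&=O(K^2\omega)\qquad\text{if }v<u,\label{eq:B2}\\
\sum_{k=1}^{K-1}r_k\sum_{i,a}\Big(\sqrt{\pi^k(i,a)(y_u)}-\sqrt{\pi^k(i,a)(y_v)}\Big)^2&=O(K\omega),\label{eq:B3}\\
\|\rho_u-\rho_v\|_\infty^2&\le6KN\omega.\label{eq:B4}
\end{align}
\end{lem}
\begin{pf}
The left side of Lemma~\ref{lem:potential}(c) is the sum of the Bregman divergences of the terms of~\eqref{eq:Phi}, and each of them is nonnegative. The quadratic term gives~\eqref{eq:B4}. For the exponential terms, we use the elementary bounds
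\begin{align*}
e^{x+z}-e^x(1+z)&\ge\tfrac14\max\{e^x,e^{x+z}\}\min\{1,z^2\},\\
e^{x+z}-e^x(1+z)&\ge\tfrac14e^x\min\{|z|,z^2\}.
\end{align*}
The first gives~\eqref{eq:B3}, since $(e^{x/2}-e^{(x+z)/2})^2\le\max\{e^x,e^{x+z}\}\min\{1,z^2\}$.

The term of a probe consists of two exponentials, with exponents $\log w_\xi\pm M_\xi/s_j$. The changes of these exponents differ by $2X_\xi$, so one of them changes by at least $X_\xi$. If $\xi$ is near at $y_v$, both exponentials are at least $w_\xi(y_v)/e$ there. The two bounds now give~\eqref{eq:B1} and~\eqref{eq:B2}. \qed
\end{pf}

\section{Lazy tracking}\label{sec:lazy}
\subsection{The algorithm}
We construct a vector $q$ that stays close to $p_{\rho_t}$ and has small total variation. It changes only at \emph{updates}. Round $0$ is update $0$. We write $y(m)$, $\rho(m)$ and $\Psi(m)$ for the values at update $m$.

A round must be an update if $\|\rho_t-\rho(m)\|_\infty>\eta$, where $m$ is the latest update. It must not be one if this distance is at most $\eta/2$. In between, either choice is allowed, so the test can be made numerically. By~\eqref{eq:B4}, each update raises $\Psi$ by at least $\eta^2/(24KN)\ge\eta^4$. Hence
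\begin{equation}\label{eq:count}
\text{at most }\eta^{-4}\Delta\text{ updates occur in rounds }1,\dots,T .
\end{equation}

\paragraph*{Lazy statistics}
Set $\nu=\kappa/(12K)$, $h=5K$ and $\delta_j=\nu r_j/h$. Let $\clip_j$ be the projection onto $[-\delta_j,\delta_j]$, and put $m_l=2^l\lfloor m/2^l\rfloor$. For each statistic $M=M^{j,k}(a,b,c)$, define
\begin{equation}\label{eq:lazy}
\tM(m)=M(m)-\sum_{l=0}^{h-1}\clip_j\big(M(m_l)-M(m_{l+1})\big).
\end{equation}
Thus $|\tM-M|\le\nu r_j$.

\paragraph*{Lazy kernels}
At each update we define stochastic matrices $Q^k$, from fine to coarse scales, starting with $Q^K=\pi^K$. Suppose that $Q^K,\dots,Q^{k+1}$ are defined. Given $i$ and $c$, draw $b_j\sim Q^j(i,\cdot)$ independently for $j>k$, and let $b_k=c$. Put
\begin{equation}\label{eq:G}
G^k(i,c)=\E\sum_{j=k}^{K-1}\tM^{j,k}(b_{j+1},b_j,c).
\end{equation}
For $k\ge1$, let $Q^k(i,c)$ be proportional to $\exp(-G^k(i,c)/r_k)$. For $k=0$ we use only $c=\bot$, and we set $q(i)=G^0(i,\bot)$.

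With $M$ in place of $\tM$, the sum in~\eqref{eq:G} telescopes to $\rho(i,c)+\phi_k(c)$, whatever the $b_j$ are. Consequently
\begin{equation}\label{eq:E}
E^k(i,c):=G^k(i,c)-\rho(i,c)-\phi_k(c)=\E\sum_{j=k}^{K-1}(\tM-M)^{j,k}(b_{j+1},b_j,c).
\end{equation}
This identity is the basis of the analysis: changing the kernels affects $G^k$ only through the small errors $\tM-M$.

\paragraph*{Rounding}
For $q\in\mathbb{R}^{\bV}$ and $z\in\mathbb{R}$, define
\[
\Pi q=\argmin_x\ \tfrac12\|x-q\|_2^2+2\eta\sum_{\{i,j\}}|x_i-x_j|,\qquad
\psi(z)=\min\Big\{1,\max\Big\{0,\frac{z-\kappa}{1-2\kappa}\Big\}\Big\}.
\]
The online submodular metric tracking algorithm (\texttt{OSMT}) is given in Algorithm~\ref{alg}.

\begin{algorithm}[tb]
\caption{\texttt{OSMT}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\theta$ uniformly from $(0,1)$. Compute $y_0$ and set $q=p_{\rho_0}$.
\FOR{$t=1,2,\dots$}
\STATE Observe $f_t$ and solve~\eqref{eq:program}.
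\STATE If $t$ is an update, recompute $q$ from~\eqref{eq:lazy} and~\eqref{eq:G}.
\STATE Set $x_t=\psi(\Pi q)$ coordinatewise, and play $S_t=\{i\in V:x_t(i)>\theta\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $f_1,f_2,\dots$ be network losses, and let $\lambda>0$ and $\varepsilon\in(0,1]$. For a value of $\Lambda$ depending only on $n,\lambda,\varepsilon$, \texttt{OSMT} with lookahead has $f_t(S_t)<\infty$ at every round. For every $T$ and every sequence $U$,
\[
\E\sum_{t=1}^T\big(f_t(S_t)+\lambda|S_t\ominus S_{t-1}|\big)\le(1+\varepsilon)\sum_{t=1}^Tf_t(U_t)+\lambda\Gamma_\varepsilon P_T(U),
\]
where $\Gamma_\varepsilon=O(\varepsilon^{-2}\log^7(n/\varepsilon))$. For rational data, round $t$ takes time polynomial in $n$, $1/\varepsilon$, and the encoding length of $\lambda$, $\varepsilon$, the first $t$ networks and their oracle values.
\end{thm}

\subsection{Analysis}
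We use the following estimate twice. Let $Q\propto e^{-g}$ and $Q'\propto e^{-g'}$ be probability vectors. Then
\begin{equation}\label{eq:softmax}
\|Q'-Q\|_1\le2\max_{P\in\{Q,Q'\}}\sum_cP(c)\min\{1,|g'(c)-g(c)|\}.
\end{equation}
To see this, assume by symmetry that $Q'$ has the larger normalizing constant. Then $Q(c)\ge Q'(c)e^{-|g'(c)-g(c)|}$, and $\|Q'-Q\|_1=2\sum_c(Q'(c)-Q(c))^+$.

We first show that the tracking error is Lipschitz in the current metric.

\begin{lem}\label{lem:space}
At every update, and for all $k,i,i',c$, we have $|E^k(i,c)|\le2\nu r_k$, $\ Q^k\le4\pi^k$ entrywise (for $k\ge1$), and
\[
|E^k(i,c)-E^k(i',c)|\le\kappa\big(\rho(i,i')+\eta\big).
\]
\end{lem}
\begin{pf}
The first bound follows from~\eqref{eq:E}. For $1\le k\le K-1$, the normalization of the row $\pi^k(i,\cdot)$ is proportional to $\exp(-(\rho(i,c)+\phi_k(c))/r_k)$. Hence $Q^k(i,\cdot)$ is within a factor $e^{4\nu}\le2$ of it. Lemma~\ref{lem:balance}(b) then gives $Q^k\le4\pi^k$.

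Put $D=\rho(i,i')+\eta$. We prove the last bound by downward induction on $k$, together with
\[
\|Q^k(i,\cdot)-Q^k(i',\cdot)\|_1\le4D/r_k\qquad(k\ge1).
\]
The latter is clear for $k=K$, since $D\ge r_K$. Assume it for all levels above $k$. The $j$th term of~\eqref{eq:E} averages numbers of size at most $\nu r_j$ that do not depend on $i$. Replacing $i$ by $i'$ changes it by at most $\nu r_j(4D/r_{j+1}+4D/r_j)=12\nu D$. There are at most $K$ terms, and $12\nu K=\kappa$, which gives the bound on $E^k$. It follows that $|G^k(i,c)-G^k(i',c)|\le2D$, and~\eqref{eq:softmax} completes the induction. \qed
\end{pf}

We turn to the movement. Call an update $m\ge1$ \emph{regular} if $2^h$ does not divide $m$. For such an update, let
\[
J(m)=\sum_\xi w_\xi(y(m-1))\,|\tM_\xi(m)-\tM_\xi(m-1)| .
\]

\begin{lem}\label{lem:stat}
The sum of $J(m)$ over the regular updates in rounds $1,\dots,T$ is $O(K^6\Delta/\nu)$.
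\end{lem}
\begin{pf}
Every lazy statistic changes by at most $K+2\le1/\eta$ in one update. By Lemma~\ref{lem:balance}(a) and~\eqref{eq:count}, the probes that are far at $y(m-1)$ contribute at most $\Delta$ in total. It remains to treat the near probes.

Let $2^{l^*}$ be the largest power of two that divides $m$, so that $l^*<h$. For a statistic $M$ of type $(j,k)$, put $Z_l=M(m)-M(m-2^l)$. We have $m_l=m$ and $(m-1)_l=m-2^l$ for $l\le l^*$. We also have $m_{l^*+1}=m-2^{l^*}$, and $(m-1)_l=m_l$ for $l>l^*$. Therefore~\eqref{eq:lazy} gives
\[
\tM(m)-\tM(m-1)=[Z_0-\clip_jZ_0]+\sum_{l<l^*}\big[\clip_jZ_l+\clip_j(Z_{l+1}-Z_l)-\clip_jZ_{l+1}\big].
\]
For an update $u$, write $X(u)=|M(u)-M(m-1)|/s_j$.

The first bracket vanishes unless $|Z_0|>\delta_j$. Its absolute value is therefore at most $(s_j^2/\delta_j)\min\{X(m),X(m)^2\}$.

The $l$th bracket of the sum has absolute value at most $3\delta_j$. Let $I=\{m,\ m-2^l,\ m-2^{l+1}\}$. If $|M(u)-M(m-1)|\le\delta_j/2$ for all $u\in I$, then no clipping occurs and the bracket vanishes. Its absolute value is therefore at most
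\[
12\,(s_j^2/\delta_j)\sum_{u\in I}\min\{1,X(u)^2\}.
\]

Now $s_j^2/\delta_j=500K^3r_j/\nu$. By~\eqref{eq:B1} and~\eqref{eq:B2}, the near probes contribute to $J(m)$ at most
\[
O(K^5/\nu)\Big(\Psi(m)-\Psi(m-1)+\sum_{l<l^*}\big(\Psi(m)-\Psi(m-2^{l+1})\big)\Big).
\]
For a fixed $l$, the last term occurs only when $2^{l+1}$ divides $m$, so these terms sum to at most $\Delta$ over $m$. There are $h=5K$ values of $l$, which proves the lemma. \qed
\end{pf}

\begin{lem}\label{lem:time}
$\sum_m\|q(m)-q(m-1)\|_1=O(K^7\Delta/\kappa)$, where the sum is over the updates in rounds $1,\dots,T$.
\end{lem}
\begin{pf}
By~\eqref{eq:count}, at most $2^{-h}\eta^{-4}\Delta=\eta\Delta$ updates are not regular. Each of them moves $q$ by at most $2N\le1/\eta$, so they contribute at most $\Delta$.

Fix a regular update $m$. Primed quantities refer to update $m$, and unprimed ones to update $m-1$. Define
\begin{align*}
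u_k&=\sum_{i,c}\pi^k(i,c)\,|G'^k(i,c)-G^k(i,c)|,\\
v_k&=r_k\sum_i\|Q'^k(i,\cdot)-Q^k(i,\cdot)\|_1,\\
H_k&=r_k\sum_{i,c}\big(\sqrt{\pi'^k(i,c)}-\sqrt{\pi^k(i,c)}\big)^2 .
\end{align*}
Then $u_0=\|q'-q\|_1$ and $v_K=0$. Put $v=\sum_{k=1}^{K-1}v_k$ and $H=\sum_{k=1}^{K-1}H_k$. Let $J_k$ be the part of $J(m)$ that comes from the types $(j,k)$ with $j\ge k$.

We pass from $G^k$ to $G'^k$ in two steps. First replace $\tM$ by $\tM'$ in~\eqref{eq:G}, keeping the old kernels. Since $Q^j\le4\pi^j$, this contributes at most $16J_k$ to $u_k$. Next replace the kernels. By~\eqref{eq:E}, only the errors $\tM'-M'$ are affected, and those of level $j$ are at most $\nu r_j$. The kernel $Q^j$ enters the terms $j$ and $j-1$, so $G^k(i,c)$ changes by at most
\[
3\nu\sum_{j>k}r_j\|Q'^j(i,\cdot)-Q^j(i,\cdot)\|_1 .
\]
The row sums of $\pi^k$ are at most one. Hence
\begin{equation}\label{eq:u}
u_k\le16J_k+3\nu v .
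\end{equation}

For $1\le k\le K-1$, Lemma~\ref{lem:space} gives, entrywise,
\[
Q^k+Q'^k\le4\pi^k+4\pi'^k\le12\pi^k+8\big(\sqrt{\pi'^k}-\sqrt{\pi^k}\big)^2 .
\]
Applying~\eqref{eq:softmax} with $g=G^k(i,\cdot)/r_k$ and summing over $i$ yields
\begin{equation}\label{eq:v}
v_k\le24u_k+16H_k .
\end{equation}
Substitute~\eqref{eq:u} in~\eqref{eq:v} and sum over $k$. We get $v\le384J(m)+72\nu Kv+16H$. Since $72\nu K=6\kappa\le1/2$, it follows that $v=O(J(m)+H)$. By~\eqref{eq:u}, also $u_0=O(J(m)+H)$.

Finally, $H=O(K(\Psi(m)-\Psi(m-1)))$ by~\eqref{eq:B3}. Summing over $m$ and using Lemma~\ref{lem:stat} with $\nu=\kappa/(12K)$ completes the proof. \qed
\end{pf}

Lemma~\ref{lem:space} leaves an additive error $\eta$, which rigid arcs cannot tolerate. The map $\Pi$ removes it without adding movement.

\begin{lem}\label{lem:snap}
For all $q,q'$ and $i,j$, we have $\|\Pi q-q\|_\infty\le2N\eta$, $\ \|\Pi q-\Pi q'\|_1\le\|q-q'\|_1$, and
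\[
(\Pi q)_i-(\Pi q)_j\le\max\{q_i-q_j-4\eta,\,0\}.
\]
\end{lem}
\begin{pf}
Let $x=\Pi q$. Optimality gives $q_i-x_i=2\eta\sum_{l\ne i}\zeta_{il}$, where $\zeta_{il}=-\zeta_{li}$ is a subgradient of $|\cdot|$ at $x_i-x_l$. This proves the first bound.

If $x_i>x_j$, then $\zeta_{ij}-\zeta_{ji}=2$, and $\zeta_{il}\ge\zeta_{jl}$ for every other $l$. Hence $q_i-q_j\ge x_i-x_j+4\eta$, which proves the third bound.

For the second, let $x'=\Pi q'$ have multipliers $\zeta'$, and put $\sigma_i=\operatorname{sign}(x_i-x_i')$. If $\sigma_i>\sigma_j$, then $x_i-x_j>x_i'-x_j'$, so $\zeta_{ij}\ge\zeta'_{ij}$. Therefore
\[
\sum_i\sigma_i(q_i-q_i')-\|x-x'\|_1=2\eta\sum_{\{i,j\}}(\sigma_i-\sigma_j)(\zeta_{ij}-\zeta'_{ij})\ge0 .
\]
The first sum is at most $\|q-q'\|_1$. \qed
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
We allow the vector $q$ to be computed, once per update, with an error of at most $\eta^6$ in each coordinate. Call the computed vector $\tilde q$.

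\emph{Loss.} Fix a round $t$, and let $m$ be the latest update. We have $q=p_{\rho(m)}+E^0(\cdot,\bot)$ and $\|\rho_t-\rho(m)\|_\infty\le\eta$. Write $\rho=\rho_t$. By Lemma~\ref{lem:space},
\begin{align*}
\tilde q_i-\tilde q_j&\le p_\rho(i)-p_\rho(j)+\kappa\rho(i,j)+4\eta\\
&=(1+\kappa)d_\rho(i,j)-(1-\kappa)d_\rho(j,i)+4\eta .
\end{align*}
Since $d_\rho\ge0$, Lemma~\ref{lem:snap} gives $(\Pi\tilde q)_i-(\Pi\tilde q)_j\le(1+\kappa)d_\rho(i,j)$.

By~\eqref{eq:param}, $\|\Pi\tilde q-p_{\rho(m)}\|_\infty\le2\nu+(2N+1)\eta\le\kappa$. Hence $x_t(\bot)=0$ and $x_t(\top)=1$, and $x_0$ is the indicator of $\bar S_0$. Moreover
\begin{equation}\label{eq:beta}
x_t(i)-x_t(j)\le\beta\,d_{\rho_t}(i,j),\qquad \beta=\frac{1+\kappa}{1-2\kappa}\le1+0.3\varepsilon .
\end{equation}
Lemmas~\ref{lem:relax} and~\ref{lem:potential}(a) now show that $f_t(S_t)<\infty$ and $\sum_t\hat f_t(x_t)\le\beta\Lambda\Delta$.

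\emph{Movement.} By~\eqref{eq:count}, numerical errors add at most $2N\eta^2\Delta\le\Delta$ to the variation of $q$. The map $\psi$ is $2$-Lipschitz. Lemmas~\ref{lem:time} and~\ref{lem:snap} give $\sum_t\|x_t-x_{t-1}\|_1\le A\Delta$, where $A=CK^7/\kappa$ and $C$ is an absolute constant.

Choose $\Lambda=2\lambda A/\varepsilon$. By Lemma~\ref{lem:potential}(b),
\begin{equation}\label{eq:frac}
\sum_{t=1}^T\big(\hat f_t(x_t)+\lambda\|x_t-x_{t-1}\|_1\big)\le(1+\varepsilon)\Lambda\Delta\le(1+\varepsilon)\sum_{t=1}^Tf_t(U_t)+4\Lambda P_T(U).
\end{equation}
The left side is the expected cost of \texttt{OSMT}. This proves the bound with $\Gamma_\varepsilon=8A/\varepsilon$.

\emph{Running time.} Write the lengths and potentials of~\eqref{eq:lengths}, and the variables $\mu$, explicitly. Then~\eqref{eq:program} minimizes a convex function over a rational polytope of polynomial size. Values and subgradients of the Lov\'asz extensions are obtained from the oracles. By Lemma~\ref{lem:balance}(a), every exponential in $\Phi$ is at most $e$ on the domain. The ellipsoid method~\cite{GLS} therefore reaches accuracy $2^{-b}$ in time polynomial in $b$ and the input.

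The quadratic term of~\eqref{eq:Phi} and the diagonal terms $\pi^k(a,a)\ge e^{-2K}$ make $\Phi$ strongly convex with modulus $\eta^{O(1)}$. So $y_t$ is unique, and it is found to within $2^{-b/2}\eta^{-O(1)}$. The vector $q$ is obtained from the stored points $y(m_l)$ through $K$ layers, each with Lipschitz constant $\eta^{-O(1)}$. Thus $b=O(K^2)$ suffices for the accuracy $\eta^6$ and for the update test. Finally, $\Pi\tilde q$ solves a rational convex quadratic program and is computed exactly. \qed
\end{pf*}

\subsection{Consequences}
Our first consequence holds for all submodular functions. Note that $\Gamma_1=O(\log^7n)$.

\begin{cor}\label{cor:min}
Let $f_1,f_2,\dots$ be arbitrary rational submodular functions given by value oracles. There is a randomized polynomial-time algorithm with lookahead such that $S_t\in\argmin f_t$ at every round and, for every $T$,
\[
\E\sum_{t=1}^T|S_t\ominus S_{t-1}|\le\Gamma_1V_T^\star .
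\]
\end{cor}
\begin{pf}
Run \texttt{OSMT} with $\lambda=\varepsilon=1$ on the network losses of Lemma~\ref{lem:lattice}. Apply Theorem~\ref{thm:main} to a sequence $U$ attaining $V_T^\star$. \qed
\end{pf}

We now return to the protocol of~\cite{LP}.

\begin{cor}\label{cor:regret}
Suppose that Assumption~\ref{ass:lip} holds and $\lambda\ge0$. There are randomized polynomial-time algorithms without lookahead, whose decisions are denoted by $S=(S_1,\dots,S_T)$, with the following guarantees.
\begin{enumerate}
\item[(a)] For arbitrary rational submodular losses,
\[
\E\big[\texttt{R}^{\rm d}(T)+\lambda P_T(S)\big]\le(L+\lambda)\Gamma_1V_T^\star .
\]
\item[(b)] For network losses, $\varepsilon\in(0,1]$ and every sequence $U$,
\[
\E\Big[\sum_{t=1}^Tf_t(S_t)+\lambda P_T(S)\Big]\le(1+\varepsilon)\sum_{t=1}^Tf_t(U_t)+(L+\lambda)\Gamma_\varepsilon P_T(U).
\]
\end{enumerate}
\end{cor}
\begin{pf}
Let $S_t'$ be the output of Corollary~\ref{cor:min} in case (a). In case (b), let it be the output of Theorem~\ref{thm:main} with switching price $L+\lambda$. Play $S_t=S'_{t-1}$. Then $f_t(S_t)\le f_t(S_t')+L|S_t'\ominus S'_{t-1}|$ and $P_T(S)\le P_T(S')$. Summing over $t$ gives both bounds. \qed
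\end{pf}

The same algorithm handles covering constraints that change with time.

\begin{cor}\label{cor:cover}
Suppose that round $t$ reveals a network loss $f_t$ and a list $\mathcal E_t$ of subsets of $V$, each of size at most $\alpha$. Call a set feasible if it has finite loss and meets every member of $\mathcal E_t$, and assume that a feasible set exists. There is a randomized polynomial-time algorithm with lookahead that is always feasible. For every feasible sequence $U$, its expected cost is at most
\[
(1+\varepsilon)\alpha\sum_{t=1}^Tf_t(U_t)+\lambda\,O\big(\alpha^3\varepsilon^{-2}\log^7(n/\varepsilon)\big)P_T(U).
\]
\end{cor}
\begin{pf}
We may assume $\alpha\le n$. Add the linear constraints $\sum_{i\in A}p_\rho(i)\ge1$, for $A\in\mathcal E_t$, to the definition of $R_t$. The cut metrics of feasible sets satisfy them, so~\eqref{eq:frac} still holds.

Run \texttt{OSMT} with accuracy $\varepsilon/(4\alpha)$. Since $d_\rho(\top,i)=1-p_\rho(i)$, inequality~\eqref{eq:beta} gives $x_t(i)\ge p_{\rho_t}(i)-(\beta-1)$. Thus every $A\in\mathcal E_t$ contains an element with $x_t(i)\ge\tau$, where $\tau=(1-\varepsilon/10)/\alpha$.

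Draw $\theta$ uniformly from $(0,\tau)$. Then $S_t$ is feasible, and the expected cost is at most $1/\tau$ times the left side of~\eqref{eq:frac}. It remains to note that $(1+\varepsilon/4)/\tau\le(1+\varepsilon)\alpha$. \qed
\end{pf}

Finally, neither randomization nor a logarithmic factor can be avoided. This follows from known bounds for the $k$-server problem.

\begin{prop}\label{prop:lower}
For the problem of Corollary~\ref{cor:min}, every deterministic algorithm has competitive ratio at least $n$, and every randomized algorithm has ratio $\Omega(\log n)$. Up to a factor $2$, the same bounds hold for the ratio of $\E[\texttt{R}^{\rm d}(T)+P_T(S)]$ to $V_T^\star$ when $L=1$.
\end{prop}
\begin{pf}
The sets $C_j=\{1,\dots,j\}$, for $0\le j\le n$, form $n+1$ equally spaced points of a line. Put $f^j(S)=\min_{j'\ne j}|S\ominus C_{j'}|$. This function is $1$-Lipschitz. It is submodular, because Hamming distance is jointly submodular and the sets $C_{j'}$ form a chain. Its minimizers are the sets $C_{j'}$ with $j'\ne j$.

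Tracking these minimizers is the $n$-server problem on $n+1$ points: the current set is the point without a server, and $f^j$ is a request at $j$. On every metric space with more than $k$ points, the $k$-server problem has deterministic ratio at least $k$~\cite{MMS} and randomized ratio $\Omega(\log k)$~\cite{BCR}.

For the last claim, replace each decision by a nearest minimizer of $f_t$. The new sequence has variation at most $P_T(S)+2\texttt{R}^{\rm d}(T)$. \qed
\end{pf}

In particular, no deterministic tie-breaking rule gives the greedy algorithm of~\cite{LP} the guarantee of Corollary~\ref{cor:regret}(a) when $\lambda=L$.

\section{Applications to electric power systems}\label{sec:appli}
We indicate which parts of the two applications considered in~\cite{LP} are covered by our results.

\subsection{Demand response}
Let $S_t$ be the set of dispatched loads. Loads that a backup controller forces on or off, and interlocks between loads, are rigid arcs that may change at every round. A nondecreasing submodular dispatch cost and a nonincreasing submodular shortfall penalty are two bundles, and value oracles suffice for both. Theorem~\ref{thm:main} then keeps the operating cost within a factor $1+\varepsilon$ of that of any schedule, up to a polylogarithmic multiple of its switching cost. Corollary~\ref{cor:cover} adds requirements that one load from each small group be dispatched. Quadratic setpoint tracking is not covered.

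\subsection{Network reconfiguration}
Suppose that the buses must be divided between two groups of sources so as to minimize the power flow on the lines that are opened. This is a minimum cut problem whose capacities vary with the loading. Corollary~\ref{cor:min} maintains an exactly optimal division, and reassigns in expectation only $O(\log^7n)$ times as many buses as necessary. Theorem~\ref{thm:main} allows suboptimal divisions when they save reassignments. Spanning tree constraints are not covered.

\section{Conclusion}\label{sec:conclu}
Minimizers of arbitrary submodular functions can be tracked in polynomial time with a polylogarithmic competitive ratio, although general convex sets force a linear ratio. For network losses, the same holds against all comparator sequences, with a factor arbitrarily close to one on their loss.

The main question that we leave open is whether Theorem~\ref{thm:main} holds in polynomial time for every nonnegative submodular loss given by a value oracle. Our proof uses the network representation only through Lemma~\ref{lem:relax} and the tractability of the relaxation. It would also be useful to narrow the gap between $\log n$ and $\log^7n$, and to avoid solving a program whose size grows with the number of rounds.

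\end{document}
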